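\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Drafting and monotonicity:\\ deterministic mean field games with arbitrary tolls\\ on the line and on branched networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic mean field games with a finite horizon and a running cost that is non-local in the distribution of states and need not be separable. We ask which running costs give a unique equilibrium, whatever smooth toll $V(x,t)$ is added to them.

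On the real line, for smooth coercive costs that are strictly convex in the velocity, and for compactly supported initial distributions with a bounded density, we give a complete answer. One mechanism is Lasry--Lions monotonicity, extended by a term linear in the velocity. There is exactly one other, which we call \emph{drafting}: the cost of an agent depends only on the agents on a given side of her, and does not decrease when the nearest of them are removed. With a compatible terminal cost, drafting yields uniqueness for every horizon, without separability, monotonicity or smallness. For any other running cost, and for every horizon, terminal cost and atomless initial distribution, an open set of tolls produces a disconnected set of equilibria.

On a network with a vertex of degree at least three, where the costs may jump at the vertices, drafting disappears: only the extended Lasry--Lions costs can give a connected set of equilibria for every toll.
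\end{abstract}

\paragraph{MSC codes} 35Q89, 35R02, 49N80, 91A16.

\section{Introduction}

This paper deals with the uniqueness of equilibria for deterministic mean field games (MFGs) with a one-dimensional state space. Each agent controls her velocity $a$ and pays a running cost $L[m](x,a)$, which depends on the distribution of states $m$ in a non-local way. Achdou, Marchi and Tchou \cite{AMT}, continuing their work with Mannucci \cite{AMMT} and using the Lagrangian formulation of \cite{CC}, proved that such games have equilibria on any network, without requiring $L$ to depend separately on $a$ and $m$. They leave uniqueness aside, and observe that it can be obtained for separable monotone costs \cite[Remark 3.11]{AMT}. This excludes the costs that motivate their generality, in which the crowd changes the price of speed. Our aim is to find out which of those costs have a uniqueness theory.

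The criterion of Lasry and Lions \cite{LL} involves only the interaction between the agents. It survives the addition of any \emph{toll}, that is, any function $V(x,t)$ describing the environment. This is the property that we study. Short time results do not have it, and neither does displacement monotonicity, which is the main tool for non-separable non-local costs \cite{GMMZ,BM}. Further sufficient conditions are compared in \cite{GM}. In the opposite direction, Bardi and Fischer \cite{BF} showed by examples that the Lasry--Lions condition is sharp in certain families of games, and Graber \cite{Gr} showed that displacement monotonicity is necessary for uniqueness at all horizons in a class of potential games. It is observed in \cite{LLMS} that the usual pointwise form of the Lasry--Lions inequality forces a non-local Hamiltonian to be separable. One may therefore expect some form of monotonicity to be the only source of uniqueness for all tolls.

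On the line this expectation is false, and we describe exactly how. Consider
\begin{equation}\label{eq:ex}
L[m](x,a)=h\Bigl(\int_\R\kappa(w-x)\,m(dw)\Bigr)a^2,
\end{equation}
where $\kappa\ge0$ is smooth, compactly supported and non-zero, and $h$ is smooth, positive and strictly monotone. Take a zero terminal cost and an initial distribution with compact support and bounded density. Our results imply that the equilibrium is unique for every toll if and only if $h$ is decreasing and $\kappa$ vanishes on one of the half-lines $\R_\pm$. This is the situation of cyclists or trucks, who are sheltered from the wind by those in front. Uniqueness fails for congestion, where $h$ is increasing, even when the agents only look ahead as in the traffic models of \cite{BG}.

There are three main results. Theorem \ref{th:draft} proves uniqueness on the line for all smooth \emph{drafting} costs, when the initial density is bounded. Theorem \ref{th:line} shows that a smooth running cost on the line can give uniqueness for all tolls only if it is a drafting cost, or a separable monotone cost plus a term $a\int\partial_xK(x,w)m(dw)$ with $K$ symmetric. Theorem \ref{th:net} shows that only the latter class is left when the network has a vertex of degree at least three. It requires no differentiability in $m$ and allows the discontinuities of \cite{AMT}. The tolls that we construct depend on time and may be large. We classify running costs only, and we do not treat cycles, paths with discontinuous costs, or games with noise.

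The strategy rests on the fact that agents on a line never overtake each other. For drafting costs, we propagate uniqueness from the front of the population to its rear. The game is not triangular, since an agent who considers falling back must take her followers into account. The sign condition removes this difficulty, and an $L^1$ estimate in the spirit of Kruzhkov \cite{K} closes the argument. For the converse, we use tolls to confine groups of agents to prescribed tracks. If this never creates two equilibria, then the game is monotone with respect to weights that depend on the ranks of the agents, as in Rosen's condition for concave games \cite{Ro}. We prove that either these weights are constant or all influence goes in one direction. Two finite dimensional results are analogues of ours: a linear complementarity problem is uniquely solvable for all data exactly when its matrix is a $P$-matrix \cite{CPS}, and uniqueness in static routing games depends on the topology of the network \cite{Mi}.

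The paper is organized as follows. Section \ref{sec:OC} contains the assumptions and the facts from optimal control that we need. Section \ref{sec:MFG} is devoted to games on the line. Branched networks are studied in Section \ref{sec:net}.

\subsection{Notation}

A \emph{network} $\cN\subset\R^d$ is a connected finite union of segments and half-lines $J_i$, called edges, which meet only at their endpoints, called vertices. Each edge carries an arclength coordinate, and $d$ is the geodesic distance. The network is \emph{branched} if some vertex belongs to at least three edges. The \emph{line} is $\cN=\R$, seen as a single edge without vertices.

We write $\cP_c$ for the compactly supported probability measures on $\cN$ and $d_1$ for the Kantorovich--Rubinstein distance. Continuity in $m$ always means $d_1$-continuity on the measures supported in any fixed compact set. A \emph{flow} is a continuous map $m:[0,T]\to\cP_c$ with supports in a fixed compact set. We set $\langle f,m\rangle=\int f\,dm$ and $(Km)(x)=\int K(x,w)m(dw)$. A map $m\mapsto F[m]$ is \emph{monotone} if $\langle F[m]-F[m'],m-m'\rangle\ge0$ for all $m,m'\in\cP_c$.

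\section{A class of optimal control problems}\label{sec:OC}

\subsection{Setting and assumptions}

\paragraph{The costs}
Each edge has a running cost $L_i[m](x,a)$ and a terminal cost $G_i[m](x)$. Each vertex $O$ has specific costs $L_{*O}[m]$ and $G_{*O}[m]$, bounded and continuous in $m$. As in \cite{AMT}, $L$ and $G$ equal $L_i$ and $G_i$ inside $J_i$. At $O$, the running cost is the minimum of $L_{*O}[m]$ and of the numbers $L_i[m](O,0)$ over the adjacent edges, and $G$ is defined likewise. The following assumption is always in force.
\begin{description}
\item{[H1]} The functions $L_i,G_i$ and their first derivatives in $(x,a)$ are continuous in $(m,x,a)$, and $L_i$ is strictly convex in $a$. For some $p>1$ and $C_0>0$,
\begin{gather*}
C_0^{-1}|a|^p-C_0\le L_i,\qquad |L_i|+|\partial_xL_i|+(1+|a|)|\partial_aL_i|\le C_0(1+|a|^p),\\
|G_i|\le C_0(1+|x|),\qquad |\partial_xG_i|\le C_0 .
\end{gather*}
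For $x$ and the supports of $m,m'$ in a compact set, $|L_i[m]-L_i[m']|\le(1+|a|^p)\,\omega(d_1(m,m'))$ for some modulus $\omega$.
\end{description}
On the line, we will also use two smoothness assumptions.
\begin{description}
\item{[H2]} The second derivatives of $L$ and $G$ in $(x,a)$ exist and are continuous in $(m,x,a)$, and $\partial^2_{aa}L>0$. For each $R$, the maps $m\mapsto L[m]$ and $m\mapsto G[m]$ are Lipschitz from $(\cP([-R,R]),d_1)$ to $C^1([-R,R]^2)$ and $C^1([-R,R])$.
\item{[H3]} There is a function $\ell[m](x,a;w)$, continuous in all its arguments together with $\partial_x\ell$ and $\partial_a\ell$, such that
\begin{equation}\label{eq:der}
(L[m']-L[m])(x,a)=\int_0^1\!\!\int_\R\ell[(1-s)m+sm'](x,a;w)\,(m'-m)\bigl((w,\infty)\bigr)\,dw\,ds .
\end{equation}
\end{description}
Thus $\ell$ is the usual intrinsic derivative $D_mL$. If an atom of mass $q$ located at $w$ is moved, then $L[m]$ varies at the rate $q\,\ell[m](\cdot,\cdot;w)$.

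\paragraph{Tolls}
A \emph{toll} is the restriction to $\cN\times[0,T]$ of a function $V\in C_c^\infty(\R^d\times\R)$. Given a flow $m$, the cost of a trajectory $\gamma\in W^{1,p}(0,T;\cN)$ is
\[
J^m_V(\gamma)=\int_0^T\Bigl(L[m(t)](\gamma,\gamma')+V(\gamma,t)\Bigr)dt+G[m(T)](\gamma(T)).
\]
A trajectory is \emph{optimal} if it has the least cost among those with the same starting point.

\subsection{First properties}

Let $\Gamma_C$ be the set of trajectories with $\|\gamma\|_\infty\le C$ and $\|\gamma'\|_{L^p}\le C$. It is compact for uniform convergence. By [H1] and comparison with a constant trajectory, the optimal trajectories starting from a bounded set lie in some $\Gamma_C$, with $C$ independent of $m$. We use the following facts from \cite[Lemmas 2.6 and 2.13, proof of Proposition 3.1, Section 4]{AMT}. They involve the costs on compact subsets of $\cN$ only, and the toll is continuous under uniform convergence.

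\begin{lemma}\label{lem:AMT}
Let $m_r\to m$ uniformly be flows supported in a common compact set.
\begin{enumerate}
\item If $\gamma_r\to\gamma$ in $\Gamma_C$, then $J_V^m(\gamma)\le\liminf J_V^{m_r}(\gamma_r)$.
\item If $x_r\to\gamma(0)$, there are trajectories $\gamma_r$ starting from $x_r$ such that $\gamma_r\to\gamma$ uniformly and $J_V^{m_r}(\gamma_r)\to J_V^m(\gamma)$.
\end{enumerate}
Hence optimal trajectories exist, and limits of optimal trajectories are optimal.
\end{lemma}

\subsection{Optimal trajectories on the line}\label{sec:OCline}

Let $\cN=\R$ and assume [H2]. Fix $T$, $V$ and a compact interval $I$ of starting points. There is $R$ such that the optimal trajectories for any cost $(1-s)J_V^m+sJ_V^{m'}$, $0\le s\le1$, stay in $(-R,R)$. Let $\mathcal J$ be the family of these costs, for flows $m,m'$ supported in $[-R,R]$. For a cost in $\mathcal J$, with Lagrangian $\mathsf L(x,a,t)$ and terminal cost $\mathsf G$, the \emph{momentum} of $\gamma$ is $P=\partial_a\mathsf L(\gamma,\gamma',t)$, and $u(x)$ is the least cost from $x$.

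\begin{lemma}\label{lem:line}
There are constants $C_1,C$ such that the following holds for the costs in $\mathcal J$ and the optimal trajectories starting in $I$.
\begin{enumerate}
\item[(a)] The trajectories are $C^1$, and $|\gamma'|+|P|+|P'|\le C_1$.
\item[(b)] Let $\gamma,\tilde\gamma$ be optimal for two costs whose Lagrangians have gradients in $(x,a)$ that differ by at most $e$ for $|x|\le R$, $|a|\le C_1$. Then
\[
\|\gamma-\tilde\gamma\|_{C^1}\le C\bigl(|\gamma(0)-\tilde\gamma(0)|+|P(0)-\tilde P(0)|+e\bigr).
\]
\item[(c)] If $\gamma,\tilde\gamma$ are optimal for the same cost and $\gamma(0)<\tilde\gamma(0)$, then $\gamma\le\tilde\gamma$ on $[0,T]$ and $P(0)+C\gamma(0)\le\tilde P(0)+C\tilde\gamma(0)$.
\item[(d)] The function $u$ is Lipschitz, and $u'(\gamma(0))=-P(0)$ whenever this derivative exists. The optimal trajectory from $x$ is unique for all but countably many $x$.
\end{enumerate}
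\end{lemma}

\begin{proof}
The optimality conditions are $P'=\partial_x\mathsf L$ and $P(T)=-\mathsf G'(\gamma(T))$, see \cite[Lemmas 2.15 and 2.17]{AMT}. With [H1] and the $L^p$ bound on $\gamma'$, they bound $P$, then $\gamma'$, then $P'$. On compact sets $\partial^2_{aa}\mathsf L$ has a positive lower bound, so $(\gamma,P)$ solves a first order system that is continuous in $t$ and uniformly Lipschitz in $(x,P)$. Gronwall's lemma gives (b).

If two optimal trajectories meet before $T$, switching from one to the other gives an optimal, hence $C^1$, trajectory. They have therefore the same momentum at that time, and they coincide. This proves $\gamma\le\tilde\gamma$. Next, translating $\gamma$ by $h$ and using the optimality conditions, we get
\[
u(\gamma(0)+h)\le u(\gamma(0))-P(0)h+\tfrac C2h^2
\]
for bounded $h$. Adding this to the same inequality for $\tilde\gamma$ proves (c). It also gives the first part of (d). Finally, by (c) the initial momentum is unique outside a countable set.
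\end{proof}

\section{Mean field games}\label{sec:MFG}

\subsection{Setting and main results on the line}

Fix $m_0\in\cP_c$, $T$ and $V$. Let $C$ be so large that $\Gamma_C$ contains all optimal trajectories from $\supp m_0$, for all flows. Let $\cP_{m_0}(\Gamma_C)$ be the set of probability measures on $\Gamma_C$ with initial marginal $m_0$, with the weak topology. The time marginals of $\mu\in\cP_{m_0}(\Gamma_C)$ form a flow $m^\mu$, and we write $J^\mu_V$ for $J_V^{m^\mu}$. A \emph{best response} to $\mu$ is a measure in $\cP_{m_0}(\Gamma_C)$ supported on trajectories that are optimal for $J_V^\mu$. An \emph{equilibrium} (a relaxed equilibrium in \cite{AMT}) is a best response to itself.

By Lemma \ref{lem:AMT}, the best response map has non-empty convex values and a closed graph. Equilibria therefore exist by Kakutani's theorem, as in \cite[Theorem 3.2]{AMT}.

\begin{definition}
The running cost is of \emph{type} (M) if
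\begin{equation}\label{eq:M}
L[m](x,a)=L_0(x,a)+F[m](x)+a\,\partial_x(Km)(x),
\end{equation}
where $F$ is monotone and continuous in $(m,x)\in\cP_c\times\cN$, and $K$ is symmetric, continuous on $\cN^2$, and $C^1$ on each product of edges. At a vertex the last term is absent.
\end{definition}

\begin{definition}
Let $\cN=\R$. The running cost is of \emph{type} (D$_+$) if, for some function $c$ of $m$ alone, $\hat L[m]=L[m]-c[m]$ has the following property: for all $x\le s$ and all $a$,
\begin{equation}\label{eq:D}
m=m'\ \text{on }(s,\infty)\ \text{ and }\ m'\bigl((x,s]\bigr)=0\quad\Longrightarrow\quad\hat L[m](x,a)\le\hat L[m'](x,a).
\end{equation}
Type (D$_-$) is the mirror image. The same definitions, without the variable $a$, apply to $G$. We call these \emph{drafting costs}.
\end{definition}

With $s=x$, condition \eqref{eq:D} says that $\hat L[m](x,\cdot)$ depends only on the restriction of $m$ to $(x,\infty)$. With $s>x$, it says that removing the nearest agents in front does not lower the cost. On $\cP([-R,R])$ the function $c[m]$ differs from $L[m](R,0)$ by a constant, so it is continuous. It has no effect on the game. A terminal cost that does not depend on $m$ is of both types.

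\begin{theorem}\label{th:draft}
Let $\cN=\R$ and assume {\rm[H1]} and {\rm[H2]}. Suppose that $L$ and $G$ are both of type {\rm(D$_+$)}, or both of type {\rm(D$_-$)}. Then there is exactly one equilibrium for every $T>0$, every toll and every $m_0\in\cP_c$ with a bounded density.
\end{theorem}

\begin{theorem}\label{th:line}
Let $\cN=\R$ and let $L$ satisfy {\rm[H1]--[H3]}. The following are equivalent, terminal costs being subject to {\rm[H1]}.
\begin{enumerate}
\item[(i)] For some $T$, some $G$ and some atomless $m_0\in\cP_c$, the equilibrium is unique for every toll.
\item[(ii)] $L$ is of type {\rm(M)}, {\rm(D$_+$)} or {\rm(D$_-$)}.
\item[(iii)] For some $G$, the equilibrium is unique for every $T$, every toll and every $m_0\in\cP_c$ with a bounded density.
\end{enumerate}
If {\rm(ii)} fails, then for every $T$, every $G$ and every atomless $m_0\in\cP_c$, the set of equilibria is disconnected for all tolls in a non-empty set that is open for the uniform norm.
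\end{theorem}

\paragraph{Example}
The cost \eqref{eq:ex} is not of type (M), because its dependence on $m$ is not affine in $a$. If it is of type (D$_+$), then taking $a=0$ shows that $c$ is constant. Testing \eqref{eq:D} on Dirac masses then shows that $\kappa=0$ on $\R_-$ and that $h$ is decreasing. These two conditions clearly imply \eqref{eq:D}. This proves the statement made in the introduction.

\subsection{Uniqueness for drafting costs}

\begin{proof}[Proof of Theorem \ref{th:draft}]
We treat type (D$_+$) and subtract the functions $c$ from $L$ and $G$. Let $I$ be a compact interval with $\supp m_0$ in its interior, and take $R$ as in Section \ref{sec:OCline}. Only trajectories in $[-R,R]$ need be considered.

Let $\mu^0\ne\mu^1$ be equilibria, with costs $J^0$ and $J^1$. Choose a $J^k$-optimal trajectory $X^k(x)$ from each $x\in I$. By Lemma \ref{lem:line}, $X^k$ is nondecreasing in $x$, and $\mu^k$ is the image of $m_0$ by $X^k$. Let $x_0$ be the least number such that $X^0=X^1$ holds $m_0$-a.e.\ on $(x_0,\infty)$. Then $x_0\in\supp m_0$. We will extend this equality to the left of $x_0$, which is a contradiction.

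\emph{Step 1: truncated costs.}
For $b\le x_0$, let $m^k_b$ be the flow obtained from $m^{\mu^k}$ by placing at $-R$, at all times, the agents who start to the left of $b$. Let $J^k_b$ be the corresponding cost. By the choice of $x_0$, the costs $J^0_{x_0}$ and $J^1_{x_0}$ are equal; call them $J_*$. We claim that
\begin{equation}\label{eq:trunc}
J^k\le J^k_b\le J_*,\qquad J^k(\gamma)=J_b^k(\gamma)\ \text{ if $\gamma$ is $J^k$-optimal and }\gamma(0)\ge b .
\end{equation}
At any time, the agents removed by a truncation are at or behind some point $s$, and those who are kept are at or ahead of $s$. Shift the latter by $\eps>0$, apply \eqref{eq:D}, and let $\eps\to0$. This gives the two inequalities. The equality holds because no removed agent is ever strictly ahead of $\gamma$. It follows that $X^k(x)$ is $J^k_b$-optimal for $x\ge b$.

\emph{Step 2: a common limit trajectory.}
Let $\gamma^k=\lim_{x\uparrow x_0}X^k(x)$. By Lemmas \ref{lem:AMT} and \ref{lem:line}(c), this is the leftmost $J^k$-optimal trajectory from $x_0$. By \eqref{eq:trunc} with $b=x_0$, it is $J_*$-optimal, and every $J_*$-optimal trajectory from $x_0$ is $J^k$-optimal. Hence $\gamma^0$ and $\gamma^1$ both equal the leftmost $J_*$-optimal trajectory from $x_0$, which we call $\gamma_*$. Let $P_*$ be its initial momentum for $J_*$.

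For $s\in[0,1]$, set $J^s_b=(1-s)J_b^0+sJ^1_b$. By \eqref{eq:trunc}, $\gamma_*$ is optimal for every $J_b^s$. For $x\in(b,x_0)$, choose a $J^s_b$-optimal trajectory $X^s_b(x)$, equal to $X^s(x)$ if $s\in\{0,1\}$, and let $P^s_b(x)$ be its initial momentum. We claim that
\begin{equation}\label{eq:P}
\sup\bigl\{|P_b^s(x)-P_*|:\ s\in[0,1],\ b<x<x_0\bigr\}\longrightarrow0\qquad\text{as }b\uparrow x_0 .
\end{equation}
Take sequences $b_r\uparrow x_0$, $s_r$ and $x_r\in(b_r,x_0)$. By Lemma \ref{lem:line}(a), along a subsequence the trajectories and their momenta converge uniformly, and then so do the velocities. The limit is $J_*$-optimal from $x_0$, because both flows $m^k_{b_r}$ tend to $m^0_{x_0}$. By Lemma \ref{lem:line}(c), it lies to the left of $\gamma_*$. It is therefore $\gamma_*$, and \eqref{eq:P} follows.

The function $P_b^s(x)+Cx$ is monotone in $x$. So \eqref{eq:P} and Lemma \ref{lem:line}(b) give, for all points $b<x_1<\dots<x_n<x_0$ and all $s$,
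\begin{equation}\label{eq:TV}
\sum_i\|X_b^s(x_{i+1})-X_b^s(x_i)\|_{C^1}\le\eta(b),\qquad\text{where }\lim_{b\uparrow x_0}\eta(b)=0 .
\end{equation}

\emph{Step 3: an $L^1$ estimate.}
Set
\[
E=\int_b^{x_0}\|X^1(x)-X^0(x)\|_\infty\,m_0(dx).
\]
Then $d_1(m^0_b(t),m_b^1(t))\le E$ for all $t$. By [H2], the functional $\Delta=J^1_b-J^0_b$ satisfies
\[
|\Delta(\gamma)-\Delta(\tilde\gamma)|\le CE\|\gamma-\tilde\gamma\|_{C^1}
\]
on the trajectories under consideration. Here and below $C$ does not depend on $b$.

Let $u^s(x)$ be the least value of $J^s_b$ from $x$. It is concave and Lipschitz in $s$, and its derivative in $s$ equals $\Delta(X_b^s(x))$ wherever it exists. Hence
\[
u^1(x)-u^0(x)=\int_0^1\Delta(X^s_b(x))\,ds .
\]
By \eqref{eq:TV}, the total variation of $u^1-u^0$ on $(b,x_0)$ is at most $C\eta(b)E$. By Lemma \ref{lem:line}(d), this means that
\[
\int_b^{x_0}|P^1_b(x)-P^0_b(x)|\,dx\le C\eta(b)E .
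\]
On the other hand, Lemma \ref{lem:line}(b), applied to $J_b^0$ and $J_b^1$, gives
\[
\|X^1(x)-X^0(x)\|_\infty\le C\bigl(|P^1_b(x)-P^0_b(x)|+E\bigr).
\]
Integrating against $m_0$, we obtain $E\le C\|m_0\|_{L^\infty}(\eta(b)+x_0-b)E$. Thus $E=0$ for $b$ close to $x_0$, which contradicts the definition of $x_0$.
\end{proof}

\subsection{Costs of type (M)}

\begin{proposition}\label{pr:M}
On any network, let $L$ be of type {\rm(M)} and let $m\mapsto G[m]+\frac12Km$ be monotone. Then the set of equilibria is convex, for all $T$, $V$ and $m_0$. On the line, under {\rm[H2]} and for atomless $m_0$, it is a single point.
\end{proposition}

\begin{proof}
Let $\mu,\nu\in\cP_{m_0}(\Gamma_C)$, and set $\pi=\mu-\nu$ and $\rho=m^\mu-m^\nu$. The last term of \eqref{eq:M} contributes to $\int(J_V^\mu-J_V^\nu)d\pi$ the quantity
\[
\iint\!\int_0^T\partial_xK(\gamma,\tilde\gamma)\gamma'\,dt\,\pi(d\gamma)\pi(d\tilde\gamma)=\frac12\iint\!\int_0^T\frac d{dt}K(\gamma,\tilde\gamma)\,dt\,\pi(d\gamma)\pi(d\tilde\gamma).
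\]
We have used the symmetry of $K$. The chain rule is valid because $K$ is locally Lipschitz and a trajectory has zero velocity at almost every time spent at a vertex. Since $\rho(0)=0$,
\begin{multline}\label{eq:mon}
\int(J_V^\mu-J_V^\nu)\,d\pi=\int_0^T\langle F[m^\mu]-F[m^\nu],\rho\rangle\,dt\\
+\bigl\langle G[m^\mu(T)]-G[m^\nu(T)]+\tfrac12K\rho(T),\rho(T)\bigr\rangle\ge0 .
\end{multline}

We conclude by Minty's argument. The measure $\mu$ is an equilibrium if and only if $\int J_V^\mu\,d(\nu-\mu)\ge0$ for all $\nu$. By \eqref{eq:mon}, this implies $\int J_V^\nu\,d(\nu-\mu)\ge0$ for all $\nu$. The converse follows on replacing $\nu$ by $\mu+s(\nu-\mu)$ and letting $s\downarrow0$. The second condition is convex in $\mu$.

If $\mu$ and $\nu$ are both equilibria, \eqref{eq:mon} forces $\int J_V^\mu\,d(\nu-\mu)=0$, so $\nu$ is a best response to $\mu$. On the line, Lemma \ref{lem:line}(d) then gives $\nu=\mu$.
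\end{proof}

\begin{remark}\label{rk:G}
Fix $O\in\cN$. After a change of $L_0$, we may assume that $K(O,\cdot)=0$. Then $\partial_x(Km)=\partial_a(L[m]-L[\delta_O])(\cdot,0)$. Hence $G[m]=-\frac12Km$ satisfies {\rm[H1]}, and it has the second derivatives required by {\rm[H2]} if $L$ does. It is also Lipschitz in $m$ as required there. So Proposition \ref{pr:M} applies to at least one terminal cost.
\end{remark}

\subsection{Tolls that create several equilibria}

A \emph{manoeuvre} of duration $\tau$ consists of masses $q_1,\dots,q_n>0$ with sum one, and of Lipschitz \emph{tracks} $y_j,z_j:[0,\tau]\to\cN$, with the following properties.
\begin{itemize}
\item Tracks with different indices never meet, and $y_j=z_j$ at times $0$ and $\tau$.
\item Each group $j$ is either \emph{passive}, meaning that $y_j\equiv z_j$, or \emph{active}, meaning that $y_j\ne z_j$ throughout $(0,\tau)$. At least one group is active.
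\end{itemize}
Set $m_y=\sum q_j\delta_{y_j}$, $m_z=\sum q_j\delta_{z_j}$ and $\Lambda_t=L[m_z(t)]-L[m_y(t)]$. The \emph{gain} of group $j$ is
\begin{equation}\label{eq:gain}
g_j=\int_0^\tau\bigl(\Lambda_t(y_j,y_j')-\Lambda_t(z_j,z_j')\bigr)dt .
\end{equation}
The manoeuvre is \emph{profitable} if every active group has a positive gain.

\begin{proposition}\label{pr:toll}
Let $\cN$ be the line or a branched network, and suppose that there is a profitable manoeuvre of duration $\tau<T$. Then, for every $G$ and every atomless $m_0\in\cP_c$, the set of equilibria is disconnected for all tolls in a non-empty set that is open for the uniform norm.
\end{proposition}

\begin{proof}
We run the manoeuvre on $[t_0,T]$, where $t_0=T-\tau$.

\emph{Step 1: funnels.}
On the line, number the groups from left to right. Cover $\supp m_0$ by consecutive compact intervals $A_j$ with $m_0(A_j)=q_j$, and contract $A_j$ linearly to $y_j(t_0)$ during $[0,t_0]$.

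On a branched network, cover $\supp m_0$ by finitely many segments of edges with disjoint interiors, grouped into sets $A_j$ of mass $q_j$. Contract each segment to its midpoint. Then move the midpoints without collisions, as Lemma \ref{lem:shunt} below allows, until those from $A_j$ lie in a short segment ending at $y_j(t_0)$, these $n$ segments being disjoint. Finally contract each of them to $y_j(t_0)$.

Let $Z\subset\cN\times[0,T]$ be the compact set swept out in this way, together with the graphs of the tracks. From each point of $\supp m_0$ starts a trajectory with graph in $Z$ and uniformly bounded speed. Call $x$ a \emph{regular point} of $A_j$ if it is interior to one of its segments; $m_0$-a.e.\ point is regular. For such a point, $Z$ is a neighbourhood of $(x,0)$ in $\cN\times[0,T]$, and every trajectory from $x$ with graph in $Z$ equals $y_j$ or $z_j$ on $[t_0,T]$.

\emph{Step 2: the toll.}
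For a toll $V_0$, set $c^m(\gamma)=\int_{t_0}^T(L[m](\gamma,\gamma')+V_0)\,dt$. Whatever $V_0$ is,
\[
g_j=\bigl[c^{m_y}(z_j)-c^{m_y}(y_j)\bigr]+\bigl[c^{m_z}(y_j)-c^{m_z}(z_j)\bigr].
\]
Take for $V_0$ a sum of bumps, one for each active $j$, meeting $Z$ only on the graph of $y_j$ over $(t_0,T)$. Choose their heights so that both brackets equal $g_j/2$.

Let $W\ge0$ be smooth, equal to one outside a compact set, and with zero set exactly $Z$. We consider the tolls
\[
V=V_0+\lambda(W-1)+V_1,\qquad\lambda\ge1,\quad\|V_1\|_\infty<1/\lambda .
\]
Compare with the trajectories in $Z$. We find $C$, independent of $\lambda$, $V_1$ and the flow, such that every optimal trajectory from $\supp m_0$ lies in $\Gamma_C$ and satisfies $\lambda\int_0^TW(\gamma,t)dt\le C$. After increasing $C$, the sets
\[
\cK_y(\eps)=\Bigl\{\mu\in\cP_{m_0}(\Gamma_C):\ \max_{[t_0,T]}d_1(m^\mu,m_y)\le\eps\Bigr\}
\]
and their analogues $\cK_z(\eps)$ are non-empty. They are convex and compact. Fix $\eps$ so small that they are disjoint and that, for each active $j$, the track $y_j$ is strictly cheaper than $z_j$ for $c^{m^\mu}$ if $\mu\in\cK_y(\eps)$, and strictly dearer if $\mu\in\cK_z(\eps)$.

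\emph{Step 3: for large $\lambda$, best responses to elements of $\cK_y(\eps)$ lie in $\cK_y(\eps/2)$.}
Otherwise there are tolls as above with $\lambda_r\to\infty$, measures $\mu_r\in\cK_y(\eps)$, and best responses $\nu_r\notin\cK_y(\eps/2)$. We may assume that $\mu_r\to\mu$ and $\nu_r\to\nu$.

Let $\gamma\in\supp\nu$ start from a regular point of $A_j$. It is a limit of optimal trajectories $\gamma_r\in\supp\nu_r$. Thus $\int W(\gamma,t)dt=0$, and the graph of $\gamma$ lies in $Z$. Let $\tilde\gamma$ follow $\gamma$ until $t_0$ and $y_j$ afterwards. In the coordinate of the initial edge, and for a small fixed $\sigma>0$, set
\[
\tilde\gamma_r(t)=\tilde\gamma(t)+(\gamma_r(0)-\gamma(0))(1-t/\sigma)_+ .
\]
For large $r$, its graph lies in $Z$. The optimality of $\gamma_r$ and $W\ge0$ give $J_{V_0}^{\mu_r}(\gamma_r)\le J_{V_0}^{\mu_r}(\tilde\gamma_r)+2T/\lambda_r$. By Lemma \ref{lem:AMT} and dominated convergence, $J^\mu_{V_0}(\gamma)\le J^\mu_{V_0}(\tilde\gamma)$. Since $\mu\in\cK_y(\eps)$, this forces $\gamma=y_j$ on $[t_0,T]$. Hence $m^\nu=m_y$ on $[t_0,T]$, which contradicts $\nu_r\notin\cK_y(\eps/2)$.

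The same holds with $z$ in place of $y$. For large $\lambda$, Kakutani's theorem gives an equilibrium in each of $\cK_y(\eps)$ and $\cK_z(\eps)$. All the equilibria in $\cK_y(\eps)$ lie in $\cK_y(\eps/2)$, so they form an open and closed subset of the set of equilibria.
\end{proof}

We say that $L$ is \emph{tame} if, for some $\tau_0>0$, no manoeuvre of duration at most $\tau_0$ is profitable. If $L$ is not tame, Proposition \ref{pr:toll} applies for every $T$.

\subsection{Classification of the tame costs on the line}

In this subsection, $\cN=\R$ and $L$ is a tame cost that satisfies [H3]. We set $\Phi=(\partial_xL,\partial_aL)$ and $k=(\partial_x\ell,\partial_a\ell)$.

\subsubsection{Weights}

We label the agents by their rank $\xi\in(0,1)$. A \emph{configuration} is a nondecreasing function $X:(0,1)\to\R$ with finitely many values, and $m_X$ is the image of Lebesgue measure by $X$. A \emph{motion} is a family of configurations $X(t,\cdot)$, $0\le t\le\tau$, that is Lipschitz in $t$ and constant on each cell of a fixed finite partition of $(0,1)$ into intervals. It is \emph{adapted} to a finite set $S$ of ranks if every point of $S$ is interior to a cell. A \emph{displacement} is a Lipschitz function on $[0,\tau]$ that vanishes at both ends.

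For such a motion, for $\xi,\zeta\in S$ and for displacements $\varphi,\psi$, set
\[
B_{\xi\zeta}(\varphi,\psi)=\int_0^\tau\psi\;k[m_{X(t)}]\bigl(X(t,\xi),\partial_tX(t,\xi);X(t,\zeta)\bigr)\cdot(\varphi,\varphi')\,dt .
\]
A \emph{weight} on $S$ is a map $r:S\to[0,\infty)$ such that
\begin{equation}\label{eq:w}
\sum_{\xi,\zeta\in S}r_\xi\,B_{\xi\zeta}(d_\xi,d_\zeta)\ge0
\end{equation}
for all adapted motions and all displacements $(d_\xi)_{\xi\in S}$. The restriction of a weight to a subset of $S$ is a weight. To see this, take $d=0$ at the other ranks, and shift slightly any endpoint of a cell that falls on one of them.

\begin{lemma}\label{lem:weight}
Every non-empty finite set $S$ of ranks carries a non-zero weight.
\end{lemma}

\begin{proof}
The two tracks of an active group cannot cross, so its displacement must keep one sign. We therefore use two groups for each rank. Given an adapted motion and displacements $d^+_\xi\ge0\ge d^-_\xi$, set $d=d^++d^-$ and
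\[
Q^\pm_\xi=\sum_{\zeta\in S}B_{\xi\zeta}(d^\pm_\xi,d_\zeta).
\]
Let $\mathcal C\subset\R^{2|S|}$ be the convex cone generated by these vectors $Q$. We claim that it does not meet the open negative orthant.

Suppose that it does. If $\sum_l\chi_l^2=1$ with $\chi_l$ smooth, then $\sum_l\chi_l\chi_l'=0$, so $Q$ is the sum of the vectors associated with the displacements $\chi_ld^\pm$. Hence $\mathcal C$ is generated by motions of arbitrarily short duration. By Carath\'eodory's theorem, and since $Q$ is quadratic in $d^\pm$, a negative vector is a sum of at most $2|S|$ such generators. Concatenate these motions on a common partition, joining them by short linear interpolations during which $d^\pm=0$. We get one motion, of duration $\tau\le\tau_0$, for which all the $Q_\xi^\pm$ are negative.

Refine the partition so that, for a small $h$, the intervals $(\xi-h,\xi)$ and $(\xi,\xi+h)$ are cells for each $\xi\in S$. These cells are the active groups, and we give them the displacements $d^\mp_\xi\mp\eta\,t(\tau-t)$ respectively. The other cells are passive, with displacement zero. Let $y_j$ be the value of $X$ on the $j$th cell plus $j\eta$, and let $z_j-y_j$ be $\eps$ times the displacement of that cell. For $0<\eps\ll\eta$ this is a manoeuvre. By [H3], uniformly in time and locally in $C^1$,
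\[
\Lambda_t=h\sum_j(z_j-y_j)\,\ell[m_y](\cdot,\cdot;y_j)+o(\eps).
\]
Inserting this in \eqref{eq:gain}, we see that the gains of the active groups, divided by $h\eps^2$, tend to the numbers $-Q^\pm_\xi$ as $\eps\to0$ and then $\eta\to0$. So the manoeuvre is profitable for suitable $\eta$ and $\eps$. This contradicts tameness and proves the claim.

By separation of convex sets, there are numbers $r^\pm_\xi\ge0$, not all zero, such that $\sum_\xi(r^+_\xi Q^+_\xi+r_\xi^-Q^-_\xi)\ge0$ on $\mathcal C$. For one $\xi$, replace $d^\pm_\xi$ by $d^\pm_\xi\pm s\varphi$ with $\varphi\ge0$. This leaves $d$ unchanged. Letting $s\to\infty$, we get
\[
(r_\xi^+-r^-_\xi)\sum_\zeta B_{\xi\zeta}(\varphi,d_\zeta)\ge0 .
\]
Since $d$ is arbitrary, the left-hand side vanishes, and by linearity it does so for every $\varphi$. If $r^+=r^-$, then $r^+$ is a non-zero weight. Otherwise, for some $\xi$, all the forms $B_{\xi\zeta}$ vanish for all adapted motions, and the indicator of $\xi$ is a weight.
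\end{proof}

\subsubsection{Influence between ranks}

For $\xi\ne\zeta$, we say that $\xi$ \emph{feels} $\zeta$ if $k[m_X](X(\xi),a;X(\zeta))\ne0$ for some $a$ and some configuration $X$ that is continuous at $\xi$ and $\zeta$. In that case $B_{\xi\zeta}$ is not the zero form for the motion $X+at$. Let $\cR$ be the set of ranks that feel some higher rank, and $\cL$ the set of ranks that feel some lower rank. Both sets are open.

\begin{lemma}\label{lem:sweep}
For $\xi\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\zeta>\xi$ that $\xi$ does not feel.
\item[(b)] $\Phi[m_X](x,\cdot)=\Phi[m_{X\wedge x}](x,\cdot)$ for every configuration $X$ continuous at $\xi$, where $x=X(\xi)$.
\item[(c)] $\xi\notin\cR$.
\end{enumerate}
They imply $B_{\xi\xi}=0$. The mirror statement holds for $\cL$, with $X\vee x$.
\end{lemma}

\begin{proof}
Assume (a). By continuity, it suffices to prove (b) when $X$ is constant on some interval $(\zeta-h,\zeta+h)$ with $\zeta-h>\xi$. We deform $X$ in two stages. First replace $X$ by $X\vee s$ on $(\zeta-h,1)$, with $s$ increasing from $X(\zeta)$ to $\max X$. Call the result $Y$. Then replace $Y$ by $Y\wedge s$, with $s$ decreasing from $\max X$ to $x$. We end at $X\wedge x$. Throughout, rank $\xi$ stays at $x$, and all the moving mass is at the position $s$ of rank $\zeta$. By [H3] and (a), $\Phi(x,\cdot)$ has zero derivative in $s$. This proves (b).

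Assume (b), and let $X$ be continuous at $\xi$ and at some $\zeta>\xi$. If $X(\zeta)>x$, a small move of the atom at $X(\zeta)$ does not change $X\wedge x$, so $k[m_X](x,\cdot;X(\zeta))=0$. If $X(\zeta)=x$, add $\eps$ to $X$ to the right of $(\xi+\zeta)/2$ and let $\eps\to0$. This proves (c). Taking $\zeta$ close to $\xi$ gives $B_{\xi\xi}=0$. Finally, (c) obviously implies (a).
\end{proof}

Thus a rank in $\cR$ feels \emph{every} higher rank, and a rank in $\cL$ feels every lower one.

\begin{lemma}\label{lem:loc}
Suppose that $\xi$ feels $\zeta$. There is an open interval $U\ni\xi$ such that, for every weight $r$ on a set $S\ni\zeta$:
\begin{enumerate}
\item[(a)] if $\xi\in S$ and $r_\xi>0$, then $r_\zeta>0$;
\item[(b)] $r$ is constant on $S\cap U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a motion for which $B_{\xi\zeta}\ne0$, and let $U$ be an interval around $\xi$ that lies in one cell and does not contain $\zeta$.

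If $r_\xi>0=r_\zeta$, then \eqref{eq:w} gives $B_{\xi\xi}(\varphi,\varphi)+B_{\xi\zeta}(\varphi,\psi)\ge0$ for all $\varphi,\psi$. This is impossible, because the second term is linear in $\psi$.

For $\xi_1\ne\xi_2$ in $S\cap U$, take $d_{\xi_1}=\varphi$, $d_{\xi_2}=-\varphi$ and $d_\zeta=\psi$. The effects of the first two displacements cancel, and \eqref{eq:w} reads
\[
(r_{\xi_1}-r_{\xi_2})B_{\xi\zeta}(\varphi,\psi)+r_\zeta B_{\zeta\zeta}(\psi,\psi)\ge0 .
\]
Linearity in $\varphi$ gives $r_{\xi_1}=r_{\xi_2}$.
\end{proof}

\begin{lemma}\label{lem:const}
If $\cR$ and $\cL$ are both non-empty, then $r\equiv1$ is a weight on every finite set of ranks.
\end{lemma}

\begin{proof}
We first find $\xi\in\cR$ and $\zeta\in\cL$ with $\xi<\zeta$. If there are none, the open sets $\cL$ and $\cR$ are disjoint, and there are $\zeta\in\cL\setminus\cR$ and $\xi\in\cR\setminus\cL$ with $\zeta<\xi$. Let $X$ be continuous at $\zeta$, and $x=X(\zeta)$. Apply Lemma \ref{lem:sweep} at $\zeta$, and then its mirror image at $\xi$, near which $X\wedge x=x$. We get
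\[
\Phi[m_X](x,\cdot)=\Phi[m_{X\wedge x}](x,\cdot)=\Phi[\delta_x](x,\cdot).
\]
The same holds with $X\vee x$ in place of $X$. So $\Phi[m_X](x,\cdot)=\Phi[m_{X\vee x}](x,\cdot)$, which means that $\zeta\notin\cL$, a contradiction.

Fix such a pair $\xi<\zeta$ and consider the open set
\[
A=\bigl(\cR\cap(0,\zeta)\bigr)\cup\bigl(\cL\cap(\xi,1)\bigr).
\]
Every point of $A$ feels $\xi$ or $\zeta$, and these two ranks feel each other. By Lemma \ref{lem:loc}(a), a non-zero weight on a subset of $A$ that contains $\xi$ and $\zeta$ is positive at $\xi$.

Let $(\alpha,\beta)$ be the component of $A$ containing $\xi$, and let $S_0\ni\xi$ be a finite subset of it. Cover the convex hull of $S_0$ by a finite chain of overlapping intervals $U\subset(\alpha,\beta)$ given by Lemma \ref{lem:loc}. Add to $S_0$ the rank $\zeta$ and a point of each overlap. The weight given by Lemma \ref{lem:weight} on the enlarged set is constant and positive on $S_0$. So $r\equiv1$ is a weight on every finite subset of $(\alpha,\beta)$.

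Suppose that $\beta<1$. A motion adapted to $\{\xi,\beta\}$ is constant near $\beta$, so $(1,1)$ is also a weight on $\{\xi,\beta\}$. Since $\beta>\xi$ and $\beta\notin A$, we have $\beta\notin\cL$, and Lemma \ref{lem:sweep} gives $B_{\beta\beta}=B_{\beta\xi}=0$. Hence $(1,0)$ is a weight too. This contradicts Lemma \ref{lem:loc}(a), because $\xi$ feels $\beta$. So $\beta=1$, and $\zeta\in(\alpha,\beta)$. If $\alpha>0$, then $\alpha\notin\cR$, and the same argument on $\{\alpha,\zeta\}$ gives a contradiction. So $(\alpha,\beta)=(0,1)$.
\end{proof}

\subsubsection{The three types}

\begin{lemma}\label{lem:typeM}
If $r\equiv1$ is a weight on every finite set of ranks, then $L$ is of type {\rm(M)}.
\end{lemma}

\begin{proof}
Let $m$ be finitely supported, with atoms at $x\ne w$, and choose a rank inside each of these two atoms. Move them with velocities $a$ and $a'$ for a short time. In \eqref{eq:w}, take the displacements $\chi(t)\cos\theta t$ and $\chi(t)\sin\theta t$. Divide by $|\theta|$ and let $\theta\to\pm\infty$. Since $\chi$ is arbitrary, we obtain
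\[
\partial_a\ell[m](x,a;w)=\partial_a\ell[m](w,a';x).
\]
By density, this holds for all $m,x,w,a,a'$. So $\partial_a\ell=H[m](x,w)$ is symmetric and independent of $a$.

Next, keep the two atoms at rest. Let $m'$ be obtained from $m$ by moving a third atom without meeting any other. Take the displacements $\chi(t)e$ with $e\in\R^2$, where $\chi$ rises from $0$ to $1$ before the move and falls back to $0$ after it. As the duration tends to zero, the terms of \eqref{eq:w} containing $\partial_x\ell$ vanish. We are left with $e\cdot(\mathsf H[m]-\mathsf H[m'])e\ge0$, where $\mathsf H$ is the matrix of $H$ at the points $x,w$. Exchanging $m$ and $m'$ gives $\mathsf H[m]=\mathsf H[m']$. By continuity, the third atom may be moved anywhere. Therefore $H[\eps(\delta_x+\delta_w)+(1-2\eps)m](x,w)$ does not depend on the finitely supported measure $m$. Letting $\eps\to0$, we see that $H$ does not depend on $m$.

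Set $K(x,w)=\int_0^x\!\int_0^wH$, $L_0=L[\delta_0]$ and $F[m]=(L[m]-L_0)(\cdot,0)$. Differentiating \eqref{eq:der} in $a$ gives $\partial_a(L[m]-L_0)=\partial_x(Km)$, so \eqref{eq:M} holds.

Finally, motions at rest with displacements $\chi(t)e$ give $\sum_{i,j}e_ie_j\,\partial_x\ell[m](x_i,0;x_j)\ge0$, first for atoms $x_i$ of $m$, and then for all $m$ and $x_i$ by density. With $f(x)=(m'-m)((x,\infty))$, formula \eqref{eq:der} yields
\[
\langle F[m']-F[m],m'-m\rangle=\int_0^1\!\!\iint\partial_x\ell[(1-s)m+sm'](x,0;w)f(x)f(w)\,dx\,dw\,ds\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:typeD}
If $\cL=\emptyset$, then $L$ is of type {\rm(D$_+$)}. If $\cR=\emptyset$, it is of type {\rm(D$_-$)}.
\end{lemma}

\begin{proof}
Let $\cL=\emptyset$. By Lemma \ref{lem:sweep} and density, $\Phi[m](x,\cdot)$ depends only on the restriction of $m$ to $(x,\infty)$. Hence $c[m]=(L[m]-L[\delta_0])(R,0)$ is independent of $R$ for large $R$. Set $\hat L=L-c$. If $m=m'$ on $(x,\infty)$, then $\hat L[m]-\hat L[m']$ has zero gradient on $[x,\infty)\times\R$ and vanishes at $(R,0)$ for large $R$. So it vanishes on that set, which is \eqref{eq:D} for $s=x$.

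For $s>x$, we approximate by finitely supported measures and remove the atoms in $(x,s]$ one at a time, starting with the nearest. It thus suffices to prove that
\begin{equation}\label{eq:one}
\hat L[\nu+q\delta_w](x,a)\le\hat L[\nu+q\delta_x](x,a)
\end{equation}
when $x<w$ and $\nu$ is finitely supported outside $[x,w]$, with mass $1-q$.

Suppose that \eqref{eq:one} fails. Let the atoms of $\nu$ be passive groups at rest, and add one active group of mass $q$. Its first track is $y(t)=x+at$ on a short interval $[0,\tau]$. Its second track $z$ leaves $y$ to the right, reaches $w$ in time $\eta$, waits there, and rejoins $y$ during the last $\eta$ units of time. The measures $m_y$ and $m_z$ agree on $(z,\infty)$, and $c$ does not affect gains. So the gain is
\[
\int_0^\tau\bigl(\hat L[\nu+q\delta_z]-\hat L[\nu+q\delta_y]\bigr)(y,a)\,dt .
\]
This does not involve $z'$, and it is positive for small $\tau$ and $\eta\ll\tau$. This contradicts tameness.
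\end{proof}

\begin{proof}[Proof of Theorem \ref{th:line}]
By Lemmas \ref{lem:const}, \ref{lem:typeM} and \ref{lem:typeD}, a tame cost satisfies (ii). If (ii) fails, Proposition \ref{pr:toll} therefore gives the last assertion, and (i) fails. Next, (ii) implies (iii): use Theorem \ref{th:draft} with $G=0$ for drafting costs, and Proposition \ref{pr:M} with Remark \ref{rk:G} for type (M). Finally, (iii) clearly implies (i).
\end{proof}

\section{Branched networks}\label{sec:net}

A branching vertex lets the agents change their order, so that ranks lose their meaning. Here we assume only [H1]. Agents may gather at a vertex and then be indifferent between two exits, so uniqueness can fail even without interaction. The relevant property is the connectedness of the set of equilibria.

\begin{theorem}\label{th:net}
Let $\cN$ be a branched network and assume {\rm[H1]}.
\begin{enumerate}
\item[(i)] If $L$ is of type {\rm(M)}, then for some $G$ the set of equilibria is convex for all $T$, all $m_0\in\cP_c$ and all tolls.
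\item[(ii)] Otherwise, for every $T$, every $G$ and every atomless $m_0\in\cP_c$, the set of equilibria is disconnected for all tolls in a non-empty set that is open for the uniform norm.
\end{enumerate}
\end{theorem}

Case (ii) occurs whenever the jump of $L[m](\cdot,0)$ at some vertex depends on $m$. It also occurs for the model cost $K_{i,1}[m](x)|a|^p+K_{i,2}[m](x)$ of \cite[Section 3.1]{AMT} whenever some $K_{i,1}$ depends on $m$, whatever the $K_{i,2}$ are.

\subsection{Excursions from a branching vertex}

Let $O$ be a vertex of degree at least three. Let $\Sigma$ be the finite set made of the vertices and of the local maxima of $d(\cdot,O)$. For each component of $\cN\setminus\Sigma$, fix a shortest path from $O$ to its nearer end. This selects a geodesic from $O$ to each $x\notin\Sigma$. The \emph{radial path} to $c\in(\cN\setminus\Sigma)^M$ moves all the points at once along these geodesics, at constant speeds, in unit time. We call $c$ \emph{generic} if its points have distinct distances to $O$. Its radial path then has no collision after the initial time.

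The following lemma is classical, see \cite{Ab} for configuration spaces of graphs.

\begin{lemma}\label{lem:shunt}
Any two $M$-tuples of distinct points are joined by a Lipschitz path without collisions. If all the points are within a small distance $\eta$ of $O$, the path can be chosen of length at most $C_M\eta$.
\end{lemma}

\begin{proof}
Within distance $\eta$ of $O$, bring all the points onto one edge. Any chosen point can be sent to a second edge, by parking the points in front of it on a third edge and then bringing them back. So any order is reached in a number of moves that depends only on $M$. In general, perturb the tuple into a generic one and run its radial path backwards until it is close to $O$.
\end{proof}

From now on $L$ is tame and all groups have mass $1/n$. For $x\in\cN^n$ we write $m_x=\frac1n\sum\delta_{x_j}$. An \emph{excursion} is a Lipschitz path $(y,z)$ in $\cN^{2n}$ that starts and ends with all points at $O$, and has no collision in between. Its \emph{total gain} is $\sum_jg_j$, with $g_j$ given by \eqref{eq:gain}.

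\begin{lemma}\label{lem:exc}
An excursion of duration at most $\tau_0/(2n)$ has nonpositive total gain.
\end{lemma}

\begin{proof}
Remove a time $\eta$ at both ends of the excursion. Run what is left $n$ times, permuting the groups cyclically. Join the copies by the paths of Lemma \ref{lem:shunt}, run at unit speed. In the same way, add a beginning and an end near $O$, in which the tracks $y_j,z_j$ separate from, and merge into, $n$ distinct points. The added pieces last a time $O(\eta)$. We obtain a manoeuvre of duration at most $\tau_0$ in which every group has gain $\sum_jg_j+O(\eta)$. It cannot be profitable.
\end{proof}

For $x\in\cN^n$ and an index $l\ge2$ with $x_l\notin\Sigma$, let $x^\delta$ be obtained by moving $x_l$ away from $O$ by a small distance $\delta>0$.

\begin{lemma}\label{lem:D}
Let $x_1\in\cN$ and let $D:\cP_c\to\R$ be continuous. Suppose that $D[m_{x^\delta}]-D[m_x]=o(\delta)$ for all $n$, all $l\ge2$, and all $x_2,\dots,x_n\notin\Sigma$ such that $x_1,\dots,x_n$ have distinct distances to $O$. Then $D$ is constant.
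\end{lemma}

\begin{proof}
As a function of $x_l$, $D[m_x]$ is continuous and has a zero one-sided derivative outside a finite set. It is therefore constant. By continuity, $D[m_x]=D[\delta_{x_1}]$ for all $x_2,\dots,x_n$, and these measures are dense.
\end{proof}

\subsection{Proof of Theorem \ref{th:net}}

Part (i) is Proposition \ref{pr:M} with Remark \ref{rk:G}. By Proposition \ref{pr:toll}, it remains to show that a tame cost is of type (M).

\emph{Step 1: the dependence on $m$ is affine in $a$.}
Fix $x_1\notin\Sigma$ and $a_-<0<a_+$. Take $\theta_\pm>0$ with $\theta_++\theta_-=1$ and $\theta_+a_++\theta_-a_-=0$, and set
\[
D[m]=\theta_+L[m](x_1,a_+)+\theta_-L[m](x_1,a_-)-L[m](x_1,0).
\]
Let $x$ be as in Lemma \ref{lem:D}, and let $\tilde x$ be obtained by moving all its points away from $O$ by $\eta$. Consider an excursion with five phases, each of fixed duration $\tau=\tau_0/(10n)$.
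\begin{enumerate}
\item Follow the radial path to $(y,z)=(x,\tilde x)$.
\item Move $z_l$ away from $O$ by $\delta$, at constant speed.
\item Let either $y_1$ or $z_1$ oscillate periodically, with velocities $a_\pm$ and amplitude less than $\eta/2$.
\item Reverse phase 2.
\item Reverse phase 1.
\end{enumerate}
Let $\eta\to0$. In phases 1 and 5, $d_1(m_y,m_z)\to0$ and the speeds are bounded, so the gains vanish. In the other phases, only the groups $1$ and $l$ contribute in the limit. The positions and velocities of the two tracks of group $l$ differ by $O(\delta)$, while $\Lambda_t\to0$ locally in $C^1$ as $\delta\to0$. So this group gains $o(\delta)$. Group $1$ gains $\pm\tau(D[m_{x^\delta}]-D[m_x])$, the sign depending on which track oscillates.

By Lemmas \ref{lem:exc} and \ref{lem:D}, $D$ is constant. As $a_\pm$ are arbitrary, $(L[m]-L[\delta_O])(x_1,\cdot)$ is affine. By continuity, in each edge,
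\[
L[m](x,a)=L[\delta_O](x,a)+F[m](x)+b[m](x)\,a .
\]
At the vertices we also set $F[m]=L[m]-L[\delta_O]$. The total gain of an excursion, divided by $-n$, is then
\begin{equation}\label{eq:tot}
\int\langle F[m_y]-F[m_z],m_y-m_z\rangle\,dt+\int\Omega,
\end{equation}
where $\Omega=\frac1n\sum_j\bigl\{(b[m_y]-b[m_z])(y_j)\,dy_j-(b[m_y]-b[m_z])(z_j)\,dz_j\bigr\}$.

\emph{Step 2: the kernel $K$.}
Running an excursion faster makes the first term of \eqref{eq:tot} small and leaves the second unchanged. Reversing it changes the sign of the second. By Lemma \ref{lem:exc}, $\int\Omega=0$ along every excursion.

Let $\Psi(c)$ be the integral of $\Omega$ along the radial path to $c$. It is continuous on $(\cN\setminus\Sigma)^{2n}$. Along any path without collisions between generic tuples $c$ and $c'$, we have $\int\Omega=\Psi(c')-\Psi(c)$. This remains true when a single point follows a polygonal route while the others rest, even if it passes through them. Indeed, there are finitely many collisions, and $\Psi$ is continuous at each of them.

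Take a generic $4n$-tuple $(y,\tilde y,z,\tilde z)$, polygonal routes $\alpha_j$ from $y_j$ to $\tilde y_j$, and polygonal routes $\beta_j$ from $z_j$ to $\tilde z_j$. Moving one point at a time, bring $y$ to $\tilde y$, then $z$ to $\tilde z$. Then undo the first operation, and finally the second. The integral of $\Omega$ along this loop is zero. The terms $b[m_y]dy_j$ and $b[m_z]dz_j$ cancel by retracing, and what is left reads
\[
\sum_j\int_{\alpha_j}\bigl(b[m_{\tilde z}]-b[m_z]\bigr)=\sum_j\int_{\beta_j}\bigl(b[m_{\tilde y}]-b[m_y]\bigr).
\]
By continuity, this holds for all tuples. Take $y_j=z_j=O$, $\tilde y_j=x$ and $\alpha_j=\alpha$ for all $j$. Since $b[\delta_O]=0$,
\[
\int_\alpha b[m_{\tilde z}]=\frac1n\sum_j\int_{\beta_j}b[\delta_x].
\]
The case $n=1$ shows that $K(x,w)=\int_O^xb[\delta_w]$ is independent of the route and symmetric. It is continuous, and $C^1$ on products of edges. The general case and density give $b[m]=\partial_x(Km)$.

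\emph{Step 3: $F$ is continuous and monotone.}
By Lemma \ref{lem:shunt}, an excursion can go very quickly to any $2n$-tuple $(y,z)$ of distinct points, wait there, and return very quickly. Lemma \ref{lem:exc} and \eqref{eq:tot} give
\begin{equation}\label{eq:Fm}
\langle F[m_y]-F[m_z],m_y-m_z\rangle\ge0 .
\end{equation}
Let $x_1$ be a vertex, and let $D[m]$ be $F[m](x_1)$ minus the limit of $F[m]$ at $x_1$ along an adjacent edge $J_i$. With $x$ as in Lemma \ref{lem:D}, let $(y,z)\to(x,x^\delta)$ in \eqref{eq:Fm}, keeping one of $y_1,z_1$ at $x_1$ and the other inside $J_i$. The two choices give
\[
\pm\bigl(D[m_x]-D[m_{x^\delta}]\bigr)+o(\delta)\ge0,
\]
where the term $o(\delta)$ comes from group $l$, as in Step 1. By Lemma \ref{lem:D}, $D=D[\delta_O]=0$. So $F$ is continuous on $\cP_c\times\cN$, and \eqref{eq:Fm} extends by density to all pairs of measures. Hence $L$ is of type (M). \qed

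\end{document}
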